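\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb,mathrsfs}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\CC}{\mathscr C}
\newcommand{\dd}{\mathrm d}
\newcommand{\HH}{\mathrm H}

\title{\bf Time-Uniform Transportation Cost Inequalities for Neutral Functional SDEs with Long Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the quadratic transportation cost inequality for neutral functional SDEs on $[0,N]$, under the metric that adds the squared uniform distances over unit intervals. Under the dissipativity, Lipschitz and boundedness assumptions of Bao and Yuan, we show that the constant is independent of $N$, even for infinite delay.

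Our main result goes beyond dissipativity when the noise is additive. To a dissipative equation with finite delay we add, in the range of the noise, a bounded feedback of arbitrary strength. The feedback is Lipschitz for a truncated distance weighted by a memory measure. If this measure has tail $O(r^{-\alpha})$ with $\alpha>1/2$, the constant is still independent of $N$. The exponent $1/2$ cannot be lowered: for a scalar equation with a time-dependent feedback and tail at most $r^{-1/2+o(1)}$, the constant is at least $N^{1-o(1)}$.
\end{abstract}

\section{Introduction}

Let $(E,\dd)$ be a Polish space and $p\ge1$. The $L^p$-Wasserstein distance between probability measures $\mu,\nu$ on $E$ is
\[
W_{p,\dd}(\mu,\nu):=\inf_\pi\Big\{\int_{E\times E}\dd^p(x,y)\,\pi(\dd x,\dd y)\Big\}^{1/p},
\]
where $\pi$ runs over their couplings. The relative entropy $\HH(\nu|\mu)$ equals $\int\ln\frac{\dd\nu}{\dd\mu}\,\dd\nu$ if $\nu\ll\mu$, and $+\infty$ otherwise. We write $\mu\in T_p(C)$ if the transportation cost inequality (TCI)
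\[
W_{p,\dd}^2(\mu,\nu)\le 2C\,\HH(\nu|\mu)
\]
holds for all $\nu$. Talagrand \cite{T} proved $T_2(1)$ for the standard Gaussian measure.

We work on $\mathcal X:=\mathcal C([0,N];\R^n)$, $N\in\mathbb N$, with
\[
\dd_{\infty,1}(\gamma_1,\gamma_2):=\Big\{\sum_{k=0}^{N-1}\sup_{k\le t\le k+1}|\gamma_1(t)-\gamma_2(t)|^2\Big\}^{1/2}.
\]
This metric dominates both the uniform metric and the $L^2$ metric $\dd_{L^2}$. A TCI for it with a constant independent of $N$ gives Gaussian concentration of time averages on the scale $N^{-1/2}$.

The Girsanov approach to TCIs for diffusions is due to Djellout, Guillin and Wu \cite{DGW}. Wu and Zhang \cite{WZ} obtained a time-uniform inequality under $\dd_{\infty,1}$ for dissipative diffusions. Bao and Yuan \cite[Theorem 2.1]{BY} treated dissipative neutral functional SDEs with finite delay, but their constant depends on $N$. Bao, Wang and Yuan \cite{BWY} proved global inequalities for the uniform and $L^2$ metrics, again with dissipativity and finite delay. For path-dependent or irregular coefficients on a fixed time interval, see \cite{U,BMT,BL}.

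Without global dissipativity, the long-time results known to us concern Markov diffusions. Majka \cite{Maj} proved $L^1$ transportation inequalities. Wasserstein contraction of higher order, which is the input of the tensorization theorem in \cite{DGW}, is studied in \cite{Mon,Lan}. For discrete chains with infinite memory, Chazottes, Gallo and Takahashi \cite{CGT} obtained Gaussian concentration under a smallness condition or summable variations. Square summability of the variations is the threshold for uniqueness of the stationary law \cite{JO,BHS}.

We improve \cite[Theorem 2.1]{BY} as follows.
\begin{enumerate}
\item[(a)] Under its hypotheses the constant does not depend on $N$, and the delay may be infinite, with no decay condition (Theorem \ref{th1}).
\item[(b)] Suppose that the noise is additive and that the dissipative part has finite delay. Then one may add to the drift, in the range of the noise, any bounded feedback $\beta$ with
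\[
|\beta(t,\xi)-\beta(t,\eta)|\le\int(1\wedge|\xi-\eta|)\,\dd\Lambda,\qquad \Lambda((-\infty,-r])=O(r^{-\alpha}),\quad \alpha>\tfrac12 .
\]
The constant remains independent of $N$, however large the finite measure $\Lambda$ is (Theorem \ref{th2}).
\item[(c)] Statement (b) is false for every $\alpha<1/2$, by an example with time-dependent $\beta$ (Theorem \ref{th3}).
\end{enumerate}

Statement (a) refines the usual Girsanov argument. That argument does not give (b), since solutions driven by the same noise need not approach each other. For $\alpha\le1$ the variations of $\beta$ need not be summable either. We use instead a multiscale argument for Poincar\'e inequalities. It borrows the averaging over cutting points from Bertini, Cancrini and Cesi \cite{BCC}, and the comparison of entire futures through square-summable variations from Johansson and \"Oberg \cite{JO}. Kuwada's duality \cite{K} and a step-by-step coupling in the spirit of Marton \cite{Mar} then give the TCI.

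Section 2 treats dissipative equations, Section 3 proves the main result, and Section 4 shows that its exponent is sharp.

\section{TCIs for Dissipative Neutral Functional SDEs}

Let $\CC$ be the space of bounded, uniformly continuous functions $\xi:(-\infty,0]\to\R^n$ with the uniform norm, and let $X_t(\theta):=X(t+\theta)$ for $\theta\le0$. For a probability measure $\Lambda_i$ on $(-\infty,0]$ put $\|\xi\|_{\Lambda_i}^2:=\int|\xi|^2\dd\Lambda_i$. The operator and Hilbert--Schmidt norms are $\|\cdot\|$ and $\|\cdot\|_{HS}$. The constant $C$ may change from line to line.

Consider
\begin{equation}\label{sde}
\dd[X(t)-G(X_t)]=b(X_t)\,\dd t+\sigma(X_t)\,\dd W(t),\qquad X_0=\xi\in\CC,
\end{equation}
where $W$ is an $m$-dimensional Brownian motion and $b,\sigma$ are Lipschitz on bounded sets. Assume that there are $\kappa\in(0,1)$, $\lambda_1>\lambda_2\ge0$, $\lambda_3,\tilde\sigma\ge0$ and probability measures $\Lambda_1,\Lambda_2,\Lambda_3$ such that, for $\xi,\eta\in\CC$,
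\begin{equation}\label{hG}
|G(\xi)-G(\eta)|\le\kappa\|\xi-\eta\|_{\Lambda_1},
\end{equation}
\begin{equation}\label{hb}
\begin{split}
2\langle\xi(0)-\eta(0)-G(\xi)+G(\eta),\,&b(\xi)-b(\eta)\rangle+\|\sigma(\xi)-\sigma(\eta)\|_{HS}^2\\
&\le-\lambda_1|\xi(0)-\eta(0)|^2+\lambda_2\|\xi-\eta\|_{\Lambda_2}^2,
\end{split}
\end{equation}
\begin{equation}\label{hs}
\|\sigma(\xi)-\sigma(\eta)\|_{HS}^2\le\lambda_3\|\xi-\eta\|_{\Lambda_3}^2,\qquad\|\sigma(\xi)\|\le\tilde\sigma .
\end{equation}

\begin{rem}
Up to the names of the constants, the hypotheses of \cite[Theorem 2.1]{BY} are the case where the $\Lambda_i$ have densities on a bounded interval. As there, Picard iteration gives a unique local strong solution, and \eqref{hb} with $\eta=0$ prevents explosion.
\end{rem}

\begin{thm}\label{th1}
Assume \eqref{hG}--\eqref{hs} with $\lambda_1>\lambda_2$. Then the law $\PP_\xi$ of the solution of \eqref{sde} satisfies $T_2(C)$ on $(\mathcal X,\dd_{\infty,1})$, where $C$ depends only on $\kappa,\lambda_1,\lambda_2,\lambda_3,\tilde\sigma$.
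\end{thm}

\begin{proof}
({\bf1}) We use the coupling of \cite{DGW}. Let $H:=\HH(\Q|\PP_\xi)<\infty$, and let $\E$ denote expectation under $\frac{\dd\Q}{\dd\PP_\xi}(X)\,\PP$. Under this measure $X$ has law $\Q$, and there is a predictable $h$ such that $\tilde W=W-\int_0^\cdot h\,\dd t$ is a Brownian motion and $\E\int_0^N|h|^2\dd t=2H$. Let $Y$ solve \eqref{sde} with $\tilde W$ in place of $W$, so that $Y$ has law $\PP_\xi$. Set
\[
Z:=X-Y,\qquad M(t):=Z(t)-G(X_t)+G(Y_t),\qquad\Sigma(t):=\sigma(X_t)-\sigma(Y_t).
\]
By It\^o's formula,
\begin{equation}\label{ito}
\dd|M|^2\le\big(-\lambda_1|Z|^2+\lambda_2\|Z_t\|_{\Lambda_2}^2+2\tilde\sigma|M||h|\big)\dd t+2\langle M,\Sigma\,\dd\tilde W\rangle .
\end{equation}
Since $Z_0=0$, we have $\int_0^t\|Z_s\|^2_{\Lambda_i}\dd s\le\int_0^t|Z|^2\dd s$, and hence $\int_0^t|M|^2\dd s\le4\int_0^t|Z|^2\dd s$. Put $\lambda:=\lambda_1-\lambda_2$ and use $2\tilde\sigma|M||h|\le\lambda|M|^2/8+8\tilde\sigma^2|h|^2/\lambda$. After localization, \eqref{ito} gives $\E\int_0^N|Z|^2\dd t\le32\tilde\sigma^2H/\lambda^2$. Therefore
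\[
U:=|M|^2+\lambda_2\|Z_t\|_{\Lambda_2}^2+2\tilde\sigma|M||h|+\|\Sigma\|_{HS}^2
\]
satisfies $\E\int_0^NU\dd t\le CH$, and the martingale in \eqref{ito} is square integrable.

Integrating \eqref{ito} from $s$ to $k$ and averaging over $s\in[k-1,k]$ gives $\E|M(k)|^2\le\E\int_{k-1}^kU\dd t$. By the Burkholder--Davis--Gundy and Young inequalities,
\[
\E\sup_{[k,k+1]}|M|^2\le2\E|M(k)|^2+C\,\E\int_k^{k+1}U\dd t .
\]
Summing over $k$ yields $\E\,\dd_{\infty,1}^2(M,0)\le CH$.

({\bf2}) For $t\in\R$, let $z(t)$ and $\bar m(t)$ be the suprema of $|Z|$ and $|M|$ over $[t-1,t]\cap[0,N]$, with $\sup\emptyset=0$. By \eqref{hG},
\[
z(t)\le\bar m(t)+\kappa\Big(\int z(t+\theta)^2\Lambda_1(\dd\theta)\Big)^{1/2},
\]
so $(1-\kappa)\|z\|_{L^2(\R)}\le\|\bar m\|_{L^2(\R)}$. A unit interval is covered by two consecutive intervals of any unit grid. Hence $\dd_{\infty,1}^2(X,Y)\le2\|z\|_{L^2}^2$ and $\|\bar m\|_{L^2}^2\le2\dd_{\infty,1}^2(M,0)$. It follows that $\E\,\dd_{\infty,1}^2(X,Y)\le CH$.
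\end{proof}

\begin{rem}
In \cite[Remark 2.3]{BY} the dependence on $N$ is attributed to memory. Theorem \ref{th1} shows that memory causes no such dependence when $\lambda_1>\lambda_2$.
\end{rem}

\section{TCI for Neutral Functional SDEs with Long-Memory Feedback}

We now consider
\begin{equation}\label{sde2}
\dd[X(t)-G(X_t)]=\{b(X_t)+\sigma\beta(t,X_t)\}\dd t+\sigma\,\dd W(t),\qquad X_0=\xi\in\CC,
\end{equation}
under the following assumptions.
\begin{enumerate}
\item[(A1)] $\sigma$ is a constant $n\times m$ matrix. For some $\tau>0$, the maps $G$ and $b$ depend only on $\xi|_{[-\tau,0]}$, and $b$ is Lipschitz on bounded sets. Conditions \eqref{hG} and \eqref{hb} hold with $\lambda_1>\lambda_2$ and with $\Lambda_1,\Lambda_2$ supported in $[-\tau,0]$.
\item[(A2)] $\beta:[0,\infty)\times\CC\to\R^m$ is measurable in $t$, $|\beta|\le\lambda_4$, and for a finite measure $\Lambda$ on $(-\infty,0]$,
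\[
|\beta(t,\xi)-\beta(t,\eta)|\le\int\big(1\wedge|\xi(\theta)-\eta(\theta)|\big)\Lambda(\dd\theta).
\]
\item[(A3)] $\Lambda((-\infty,-r])\le\lambda_4(1+r)^{-\alpha}$ for all $r\ge0$.
\end{enumerate}

\begin{rem}
No smallness of $\lambda_4$ is required, and $\sigma$ may be degenerate. For example, for all $A\in\R$, $\varepsilon>0$ and $\kappa\in[0,1)$, the assumptions hold for
\[
\dd[X(t)-\kappa X(t-1)]=\Big\{-X(t)+A\int_0^\infty\frac{\tanh X(t-r)}{(1+r)^{1+\alpha}}\,\dd r\Big\}\dd t+\varepsilon\,\dd W(t).
\]
For $\kappa=0$ one may replace $-x$ by $x-x^3$, after moving the bounded function $2\max\{-1,\min\{x,1\}\}$ into the feedback.
\end{rem}

\begin{thm}\label{th2}
Assume {\rm(A1)--(A3)} with $\alpha>1/2$. Then the law $\PP_\xi$ of the solution of \eqref{sde2} satisfies $T_2(C)$ on $(\mathcal X,\dd_{\infty,1})$. The constant $C$ depends only on $\kappa,\lambda_1,\lambda_2,\lambda_4,\tau,\alpha$ and $\|\sigma\|_{HS}$, and not on $N$ or $\xi$.
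\end{thm}

We may assume $\alpha<1$. The proof uses two lemmas on chains in discrete time and one on the equation without feedback.

Fix $C_0\ge1$ and a nonnegative sequence $(c_i)_{i\ge1}$ with $\bar c_i:=\sum_{l\ge i}c_l\le C_0i^{-\alpha}$. A \emph{chain} of length $J$ is the law $\mu$ of $(x_1,\dots,x_J)\in(\R^d)^J$, where
\[
x_k=g_k+\vartheta_k(x_1,\dots,x_k),
\]
the $g_k$ are independent standard Gaussian vectors, and the Borel maps $\vartheta_k$ satisfy:
\begin{enumerate}
\item[(C1)] The $i$th coordinate of $\vartheta_k$ depends on $x_k$ only through its first $i-1$ coordinates. Moreover $|\vartheta_k|\le C_0$, and $g_k\mapsto x_k$ is $C_0$-Lipschitz for every fixed past.
\item[(C2)] If $x_k=x_k'$, then $|\vartheta_k(x)-\vartheta_k(x')|\le\sum_{j<k}c_{k-j}|x_j-x_j'|$.
\end{enumerate}
For $R\ge1$, the chain is \emph{$R$-saturated} if in addition:
\begin{enumerate}
\item[(C3)] If $a<k$ and $x_j=x_j'$ for $a<j\le k$, then $|\vartheta_k(x)-\vartheta_k(x')|\le v_{k-a}$, where $v_i:=C_0(\mathbf 1_{\{i\le4R\}}+i^{-\alpha})$.
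\end{enumerate}
Both classes are stable under conditioning on the first steps and under discarding the last steps. By (C1), the conditional density of $x_k$ is the standard Gaussian density evaluated at $x_k-\vartheta_k$.

For $x\in(\R^d)^a$, let $\mu^x$ be the law of the future given $x$, and let $\E_a$ be the corresponding conditional expectation. Throughout, $q:=3/2$. For a bounded Lipschitz function $F$ put
\[
F_a:=\E_aF,\qquad\Delta_k:=F_k-F_{k-1},\qquad D_k:=(\E_{k-1}|\Delta_k|^q)^{1/q}.
\]
We set $F_a=\E F$ for $a\le0$ and $F_a=F$ for $a\ge J$. The gradient in $x_j$ is $\nabla_j$, and the gradient in $(x_j)_{j\in I}$ is $\nabla_I$. In the next two lemmas, $C$ depends only on $C_0$ and $\alpha$.

\begin{lem}\label{l1}
Let $\mu$ be a chain and $F$ a bounded Lipschitz function.

{\rm(i)} For $x,x'\in(\R^d)^a$ let $u_k:=\sup_z|\vartheta_k(x,z)-\vartheta_k(x',z)|$ and $U:=\exp\sum_{k>a}u_k^2$. Then $\|\dd\mu^{x'}/\dd\mu^x\|_{L^3(\mu^x)}\le U$, and
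\begin{equation}\label{past}
\Big|\int F(x,z)(\mu^{x'}-\mu^x)(\dd z)\Big|\le CU\sum_{k>a}u_k(\E_aD_k^q)^{1/q}(x).
\end{equation}

{\rm(ii)} $F_a$ is Lipschitz, and for $j\le a$, almost everywhere,
\begin{equation}\label{der}
|\nabla_jF_a|\le\E_a|\nabla_jF|+C\sum_{k>a}c_{k-j}(\E_aD_k^q)^{1/q}.
\end{equation}
If $F$ is $C^1$, this holds everywhere, with the local Lipschitz constant in $x_j$ on the left. Moreover, for $p\in\{q,2\}$,
\begin{equation}\label{der2}
\|\nabla_jF_a\|_p^2\le2\|\nabla_jF\|_p^2+C\bar c_{a+1-j}\sum_{k>a}c_{k-j}\|D_k\|_p^2 .
\end{equation}
\end{lem}

\begin{proof}
Under $\mu^x$, the density of $\mu^{x'}$ up to step $k$ is $\mathcal E_k=\prod_{a<l\le k}e_l$, where
\[
e_k=\exp\big(\langle y_k,g_k\rangle-|y_k|^2/2\big),\qquad y_k:=\vartheta_k(x',z)-\vartheta_k(x,z).
\]
Integrating one coordinate at a time and using (C1), we get
\[
\E_{k-1}\exp(t\langle y_k,g_k\rangle-t^2|y_k|^2/2)=1,\qquad t\in\R.
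\]
Hence $\E_{k-1}e_k^t\le\exp(t(t-1)u_k^2/2)$ for $t\ge1$, and $\|\mathcal E_k\|_3\le U$. The same identity shows that $\langle y_k,g_k\rangle$ is conditionally sub-Gaussian with parameter $u_k\le2C_0$. Since $|e_k-1|\le(1+e_k)|\ln e_k|$, we obtain $(\E_{k-1}|e_k-1|^3)^{1/3}\le Cu_k$.

The integral in \eqref{past} equals $\sum_{k>a}\E_a[\mathcal E_{k-1}(e_k-1)\Delta_k]$. Two applications of H\"older's inequality prove \eqref{past}.

We also have $\|\mathcal E_J-1\|_3\le CU\sum_ku_k$. By (C2), $x\mapsto\mu^x$ is therefore Lipschitz in total variation, and $F_a$ is Lipschitz. Write
\[
F_a(x')-F_a(x)=\int\{F(x',z)-F(x,z)\}\mu^{x'}(\dd z)+\int F(x,z)(\mu^{x'}-\mu^x)(\dd z).
\]
Let $x'\to x$ with only the $j$th step varying. Then $U\to1$, and \eqref{der} follows. For $F$ that is not $C^1$, use Rademacher's theorem and the absolute continuity of $\mu$. Finally, \eqref{der2} follows from the Minkowski, Jensen and Cauchy--Schwarz inequalities.
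\end{proof}

\begin{lem}\label{l2}
For each $R\ge1$ there is a nonnegative sequence $(\Gamma_j)$ with $\sum_j\Gamma_j\le e^{CR^2}$ such that every $R$-saturated chain, of any length and any dimension $d$, satisfies
\[
\|F_1-F_0\|_q^2\le\sum_j\Gamma_j\|\nabla_jF\|_q^2
\]
for all bounded Lipschitz $F$.
\end{lem}

\begin{proof}
Put $d_k:=\|\Delta_k\|_q=\|D_k\|_q$, and let $K$ denote quantities of the form $e^{CR}$. By Burkholder's square function inequality \cite{B} and Minkowski's inequality, every martingale difference sequence satisfies
\begin{equation}\label{mart}
C^{-1}\Big(\sum\|\Delta_k\|_q^2\Big)^{1/2}\le\Big\|\sum\Delta_k\Big\|_q\le C\Big(\sum\|\Delta_k\|_q^q\Big)^{1/q}.
\end{equation}
Let $P(L)$ be the least constant such that $\|F-\E F\|_q\le P(L)\|\nabla F\|_q$ for all $R$-saturated chains of length at most $L$ and all bounded Lipschitz $F$. The standard Gaussian measure satisfies this inequality with a dimension-free constant \cite{P}. So $P(1)\le C$ by (C1).

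({\bf1}) \emph{One cut.} Let $I=(a',a]$ be a set of at most $L$ consecutive steps. For $x\in(\R^d)^a$, let $x'$ be obtained by replacing the steps in $I$ by $0$, and set
\[
\bar F(x):=\int F(x,z)\,\mu^{x'}(\dd z).
\]
The measure $\mu^{x'}$ does not depend on $x_I$. Since $\sum v_i^2\le CR$, Lemma \ref{l1}(i) and (C3) give
\[
\|\nabla_I\bar F\|_q\le K\|\nabla_IF\|_q,\qquad\|\bar F-F_a\|_q\le K\epsilon_a,\qquad\epsilon_a:=\sum_{a<k\le J}v_{k-a}d_k .
\]
We apply the definition of $P(L)$ to $\bar F$, conditionally on the first $a'$ steps. This gives
\begin{equation}\label{cut}
\|F_a-F_{a'}\|_q\le\|\bar F-\E_{a'}\bar F\|_q+2\|\bar F-F_a\|_q\le KP(L)\|\nabla_IF\|_q+K\epsilon_a .
\end{equation}
If $L<J\le2L$, take $a'=0$ and $a=L$. Then $\|F-F_L\|_q\le P(L)\|\nabla F\|_q$. Also $\epsilon_L\le K\|F-F_L\|_q$, by Cauchy--Schwarz and \eqref{mart}. Thus
\begin{equation}\label{double}
P(2L)\le KP(L).
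\end{equation}

({\bf2}) \emph{Many cuts.} Let $J\le BL$ with $B\in\mathbb N$. Young's convolution inequality and \eqref{mart} give
\[
\Big(\sum_a\epsilon_a^2\Big)^{1/2}\le\Big(\sum_{i\le BL}v_i\Big)\Big(\sum_kd_k^2\Big)^{1/2}\le CR(BL)^{1-\alpha}\|F-\E F\|_q .
\]
Some residue class modulo $L$ carries at most a fraction $1/L$ of $\sum_a\epsilon_a^2$. Cut the chain at the points of this class. There are at most $B+1$ pieces, and the last one ends at $J$, where $\epsilon_J=0$.

Apply \eqref{cut} to each piece and use the upper bound in \eqref{mart}. Since $1/q-1/2=1/6$, H\"older's inequality yields
\[
\|F-\E F\|_q\le KB^{1/6}P(L)\|\nabla F\|_q+KBL^{1/2-\alpha}\|F-\E F\|_q .
\]
Fix this $K$ and put $B:=\lceil(2K)^{12}\rceil$. Let $L_0$ be the least power of $2$ with $KBL_0^{1/2-\alpha}\le1/2$. Then $P(BL)\le B^{1/4}P(L)$ for $L\ge L_0$. Since $\ln L_0\le CR$, \eqref{double} gives $P(L_0)\le e^{CR^2}$. Hence
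\begin{equation}\label{quarter}
P(L)\le e^{CR^2}L^{1/4}\qquad\text{for }L=B^iL_0,\ i\ge0 .
\end{equation}

({\bf3}) \emph{Localization.} For $i\ge1$ put $\rho_i:=\sum_{l\ge0}\bar c_{l+1}c_{i+l}$. Because $\alpha>1/2$,
\[
\sum_i\rho_i=\sum_{l\ge1}\bar c_l^{\,2}\le V:=C_0^2\sum_{l\ge1}l^{-2\alpha}<\infty .
\]
For $a\ge1$ let $I_a:=(a-L,a]\cap[1,J]$. By \eqref{mart}, the definition of $P(L)$ and H\"older's inequality,
\[
\sum_{k\in I_a}d_k^2\le CP(L)^2\|\nabla_{I_a}F_a\|_q^2\le CP(L)^2L^{1/3}\sum_{j\in I_a}\|\nabla_jF_a\|_q^2 .
\]
Together with \eqref{der2} and \eqref{quarter}, this gives, for $L=B^iL_0$,
\begin{equation}\label{loc}
\sum_{k\in I_a}d_k^2\le A\sum_{j\in I_a}\|\nabla_jF\|_q^2+A\sum_{l\ge1}\rho_ld_{a+l}^2,\qquad A:=e^{CR^2}L^{5/6}.
\end{equation}
Take the least such $L$ with $12VA\le L$. Then $\ln L\le CR^2$.

Define sequences on $\mathbb Z$ by
\[
w^0_a:=e^{-(a-1)/L}\mathbf 1_{\{a\ge1\}},\qquad w:=\sum_{l\ge0}(2V)^{-l}\rho^{*l}*w^0,\qquad\bar w_k:=\sum_{a=k}^{k+L-1}w_a .
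\]
Then $w_1=1$, $\sum_aw_a\le4L$, $\rho*w\le2Vw$ and $w_{a+1}\ge e^{-1/L}w_a$. In particular $\bar w_k\ge Lw_k/3$, so $A(\rho*w)_k\le\bar w_k/2$. Multiply \eqref{loc} by $w_a$ and sum over $a$. The last term is absorbed by the left side, and
\[
d_1^2\le\sum_k\bar w_kd_k^2\le2A\sum_j\bar w_j\|\nabla_jF\|_q^2 .
\]
The choice $\Gamma_j:=2A\bar w_j$ proves the lemma.
\end{proof}

From now on, constants depend only on the parameters in Theorem \ref{th2}. Let $\|\cdot\|_\tau$ be the uniform norm on $[-\tau,0]$, and consider the controlled equation
\begin{equation}\label{ctrl}
\frac{\dd}{\dd t}[X(t)-G(X_t)]=b(X_t)+\sigma x(t),\qquad X_0=s\in\mathcal C([-\tau,0];\R^n).
\end{equation}
Fix a mesh $\delta$ with $1/\delta\in\mathbb N$. We call the intervals $[i\delta,(i+1)\delta)$ \emph{cells}. Let $g$ be the derivative of the piecewise linear interpolation of $W$ on this mesh. No constant below depends on $\delta$.

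\begin{lem}\label{l3}
There is $\gamma>0$ such that solutions of \eqref{ctrl} with data $(s,x)$ and $(s',x')$ satisfy
\begin{equation}\label{flow}
\|X_t-X_t'\|_\tau\le Ce^{-\gamma t}\|s-s'\|_\tau+C\int_0^t|x-x'|\,\dd u .
\end{equation}
Fix an integer $\ell$ with $Ce^{-\gamma\ell}\le1/2$, and let $\Psi(s,x)$ be the segment of the solution at time $\ell$. Then, uniformly in $s$,
\begin{equation}\label{subg}
\PP\big(\|\Psi(s,g)-\Psi(s,0)\|_\tau>r\big)\le Ce^{-r^2/C},\qquad r>0 .
\end{equation}
\end{lem}

\begin{proof}
Let $Z:=X-X'$ and $M(t):=Z(t)-G(X_t)+G(X_t')$.

Suppose first that $s=s'$. As in Section 2, $|M(t)|^2\le2\int_0^t\langle M,\sigma(x-x')\rangle\dd u$. Hence
\begin{equation}\label{Ml}
(1-\kappa)\sup_{[0,t]}|Z|\le\sup_{[0,t]}|M|\le2\int_0^t|\sigma(x-x')|\,\dd u .
\end{equation}

Suppose next that $x=x'$. Choose $\gamma>0$ with $4\gamma+(4\gamma+\lambda_2)e^{2\gamma\tau}\le\lambda_1$ and $\kappa e^{\gamma\tau}<1$. We have $|M|^2\le2|Z|^2+2\|Z_t\|_{\Lambda_1}^2$ and
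\[
\int_0^te^{2\gamma u}\|Z_u\|_{\Lambda_i}^2\dd u\le e^{2\gamma\tau}\Big(\tau\|Z_0\|_\tau^2+\int_0^te^{2\gamma u}|Z|^2\dd u\Big).
\]
Differentiating $e^{2\gamma t}|M|^2$ and using \eqref{hb} gives $|M(t)|\le Ce^{-\gamma t}\|Z_0\|_\tau$. The same bound for $Z$ follows from $|Z(t)|\le|M(t)|+\kappa\|Z_t\|_\tau$. The two cases together prove \eqref{flow}.

For \eqref{subg}, take $s=s'$, $x=g$ and $x'=0$ on $[0,\ell]$. Let $y_i$ be the integral of $\sigma g$ over the $i$th cell. Put $S^2:=\sum_i|y_i|^2$, so that $\E S^2=\ell\|\sigma\|_{HS}^2$, and put $M^*:=\sup_{[0,\ell]}|M|$.

Let $M^{(i)}$ be the version of $M$ in which $g$ is set to zero from the $i$th cell on, and let $m_i$ be its average over that cell. Then $m_i$ depends only on the earlier cells. By \eqref{Ml}, $|M-M^{(i)}|\le2|y_i|$ on the $i$th cell. Therefore $|m_i|\le M^*+2S$ and
\[
(M^*)^2\le2\max_j\Big|\sum_{i\le j}\langle m_i,y_i\rangle\Big|+4S^2+2M^*S,
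\]
where the last term accounts for an incomplete cell. Doob's inequality gives $\|M^*\|_2^2\le C(1+\|M^*\|_2)$, and $\|M^*\|_2$ is finite by \eqref{Ml}. So the variable in \eqref{subg} has mean at most $C$. By \eqref{flow} it is a $C$-Lipschitz function of $g\in L^2$, and Gaussian concentration completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
({\bf1}) \emph{The discretized equation is a chain.} Call $((k-1)\ell,k\ell]$ the $k$th \emph{block}. Identify the $\R^m$-valued functions on a block that are constant on cells, equipped with the $L^2$ norm, isometrically with $\R^d$, $d=m\ell/\delta$. The coordinates are ordered in time. The restrictions $g_k$ of $g$ to the blocks are independent standard Gaussian vectors.

Fix $J\ge N/\ell$. For $x\in(\R^d)^J$, let $X^x$ solve \eqref{ctrl} with control $x$ and history $\xi$. Its segments $s_k$ at the times $k\ell$ satisfy $s_k=\Psi(s_{k-1},x_k)$. Define $\vartheta_k(x)$ to be $0$ on the first cell of block $k$. On each later cell, let it be the average of $\beta(t,X^x_t)$ over the preceding cell. Let $\mu$ be the law of the solution of $x_k=g_k+\vartheta_k(x)$.

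The first two requirements in (C1) are clear. For a fixed past, (A2) and \eqref{flow} give
\[
|x(t)-x'(t)|\le|g(t)-g'(t)|+C\int_{(k-1)\ell}^t|x-x'|\,\dd u
\]
on block $k$. Gronwall's inequality gives the third requirement.

Put $\pi_i:=\Lambda([-(i+1)\ell,-(i-1)\ell])$ for $i\ge0$. By (A3), $\sum_{l\ge i}\pi_l\le C(1+i)^{-\alpha}$. Suppose two paths with history $\xi$ are at uniform distance $z_l$ on block $l$. By (A2), the corresponding values of $\vartheta_k$ differ by at most
\begin{equation}\label{infl}
C\sum_{l\le k}\pi_{k-l}(1\wedge z_l).
\end{equation}
For $X^x$ and $X^{x'}$, \eqref{flow} gives $z_l\le C\sum_{j\le l}2^{j-l}|x_j-x_j'|$. So (C2) holds with $c_i:=C\sum_{l=0}^i\pi_l2^{l-i}$, and $\bar c_i\le Ci^{-\alpha}$.

({\bf2}) \emph{A saturated chain close to $\mu$.} Let $\bar s_0=\tilde s_0:=s_0$ and $\bar s_k:=\Psi(\bar s_{k-1},0)$. Given $R\ge1$, define $\tilde s_k$ by projecting $\Psi(\tilde s_{k-1},x_k)(\theta)$, for each $\theta$, onto the closed ball of radius $2^R$ about $\bar s_k(\theta)$. On block $k$, let $\tilde X^x$ be the solution of \eqref{ctrl} started from $\tilde s_{k-1}$, and let $\tilde X^x=\xi$ on $(-\infty,0]$.

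This path may jump between blocks. That causes no difficulty, because $\beta$ extends to bounded Borel paths by density for the pseudometric in (A2). Define $\tilde\vartheta_k$ and $\tilde\mu$ from $\tilde X^x$ as in step (1). Note that $\tilde\vartheta_1=\vartheta_1$.

The projection is $1$-Lipschitz, so (C1) and (C2) hold for $\tilde\mu$ with the same constants. Suppose that $x_j=x_j'$ for $a<j\le k$. Since $\|\tilde s_a-\tilde s_a'\|_\tau\le2^{R+1}$, we have $z_l\le C2^{R+a-l}$ for $a<l\le k$. If $i:=k-a>4R$, splitting \eqref{infl} at $l=a+i/2$ bounds it by $C(i^{-\alpha}+2^{-i/4})$. Hence $\tilde\mu$ is $R$-saturated, with $C_0$ independent of $R$.

Let $\Gamma$ be given by Lemma \ref{l2}. Since $\sum_{T\ge1}\sum_{j\le T}\Gamma_j\bar c_{T+1-j}^{\,2}\le V\sum_j\Gamma_j$, there is an integer $T\le e^{CR^2}$ with
\begin{equation}\label{T}
\sum_{j\le T}\Gamma_j\bar c_{T+1-j}^{\,2}\le e^{-R}.
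\end{equation}
Let $\mathcal D$ be the density of $\tilde\mu$ with respect to $\mu$ on the first $T\wedge J$ steps. We claim that, for all large $R$,
\begin{equation}\label{dens}
\|\mathcal D-1\|_{L^6(\mu)}\le\varepsilon_R:=\exp(-2^R).
\end{equation}

Under $\mu$ we have $|x_k-g_k|\le C_0$. By \eqref{flow},
\[
\|\Psi(\tilde s_{k-1},x_k)-\bar s_k\|_\tau\le2^{R-1}+\eta_k,\qquad\eta_k:=C+\|\Psi(\bar s_{k-1},g_k)-\bar s_k\|_\tau .
\]
So the $k$th projection moves the segment by at most $\zeta_k:=(\eta_k-2^{R-1})^+$, and
\[
\|s_k-\tilde s_k\|_\tau\le\tfrac12\|s_{k-1}-\tilde s_{k-1}\|_\tau+\zeta_k .
\]
By \eqref{infl} and the boundedness of the drifts,
\[
S:=\sum_{k\le T\wedge J}|\tilde\vartheta_k-\vartheta_k|^2\le C\sum_{k\le T\wedge J}\zeta_k .
\]
The $\zeta_k$ are independent, because the $\bar s_k$ are deterministic. Also $\mathcal D$ is an exponential martingale as in Lemma \ref{l1}, with bracket $S$. Cauchy--Schwarz and \eqref{subg} now give
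\[
\E\mathcal D^{12}\le(\E e^{276S})^{1/2}\le(1+Ce^{-4^R/C})^T,\qquad\mu(\mathcal D\ne1)\le CTe^{-4^R/C}.
\]
Since $T\le e^{CR^2}$, H\"older's inequality proves \eqref{dens}.

({\bf3}) \emph{A gradient estimate for $\mu$.} Let $F$ be $C^1$, bounded and Lipschitz. All conditional expectations and norms refer to $\mu$ unless indicated otherwise. Put $f:=F_T-F_0$.

The first step has the same law under $\mu$ and $\tilde\mu$. So the first martingale increment of $f$ under $\tilde\mu$ is $\E_1[\mathcal Df]-\E[\mathcal Df]$. By \eqref{dens}, it differs from $\Delta_1$ by at most $2\varepsilon_R\|f\|_2$ in $L^q$. Also by \eqref{dens}, $\|\cdot\|_{L^q(\tilde\mu)}\le2\|\cdot\|_2$ for functions of the first $T\wedge J$ steps.

Apply Lemma \ref{l2} to $\tilde\mu$ and $f$. Bound $\|f\|_2^2=\sum_{j\le T}\|\Delta_j\|_2^2$ by (C1) and the Gaussian Poincar\'e inequality. We obtain
\[
D_1^2\le C\sum_{j\le T}\Gamma_j\|\nabla_jF_T\|_2^2+C\varepsilon_R^2\sum_{j\le T}\|\nabla_jF_j\|_2^2 .
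\]
Inserting \eqref{der2} with $p=2$ gives
\begin{equation}\label{renew}
D_1^2\le\sum_{j=1}^T\gamma_j\,\E|\nabla_jF|^2+\sum_{k\ge2}r_k\,\E D_k^2 .
\end{equation}
Here $\gamma_j=C(\Gamma_j+\varepsilon_R^2)$, and by \eqref{T} the nonnegative numbers $r_k$ satisfy
\[
\sum_kr_k\le Ce^{-R}+CT\varepsilon_R^2 .
\]
Fix $R$ so large that this sum is at most $1/2$.

The sequences $(\gamma_j)$ and $(r_k)$ do not depend on $\xi$, $J$, $\delta$ or the origin of time. Conditioning $\mu$ on its first $a$ steps only changes the history and shifts $\beta$ in time. So \eqref{renew} holds conditionally on every past, with shifted indices. Substituting it repeatedly into itself yields
\[
D_{a+1}^2\le\sum_{j\ge1}\gamma_j'\,\E_a|\nabla_{a+j}F|^2,\qquad\sum_j\gamma_j'\le2\sum_j\gamma_j .
\]
The substitution terminates because $J$ is finite, and $(\gamma'_j)$ does not depend on $J$.

Combine this with \eqref{der} and the Cauchy--Schwarz inequality. We get a positive sequence $(\omega_i)_{i\ge0}$ with $\Omega:=\sum_i\omega_i\le C$ such that, at every point,
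\begin{equation}\label{grad}
|\nabla_aF_a|^2\le\sum_{i\ge0}\omega_i\,\E_a|\nabla_{a+i}F|^2,\qquad1\le a\le J .
\end{equation}

({\bf4}) \emph{The TCI for $\mu$.} Fix $x_1,\dots,x_{a-1}$, and let $\Pi_y$ be the law of $(x_a,\dots,x_J)$ given also $x_a=y$. Use the norm $|z|_\omega^2:=\sum_{i\ge0}|z_{a+i}|^2/\omega_i$, with dual norm $|\cdot|_*$. We recall the argument of \cite{K} showing that \eqref{grad} implies
\begin{equation}\label{kuw}
W_{2,|\cdot|_\omega}(\Pi_{y_0},\Pi_{y_1})\le|y_1-y_0| .
\end{equation}
Let $y_t:=(1-t)y_0+ty_1$. Let $\phi_t(z)$ be smooth, bounded together with its derivatives, and satisfy $\partial_t\phi+\frac12|\nabla\phi|_*^2\le0$. By \eqref{grad}, for almost every $t$,
\[
\frac{\dd}{\dd t}\Pi_{y_t}\phi_t\le-\frac12\Pi_{y_t}|\nabla\phi_t|_*^2+|y_1-y_0|\big(\Pi_{y_t}|\nabla\phi_t|_*^2\big)^{1/2}\le\frac12|y_1-y_0|^2 .
\]
Space--time mollifications of Hopf--Lax solutions with bounded Lipschitz data are such functions. Kantorovich duality gives \eqref{kuw}.

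Now let $\HH(\nu|\mu)<\infty$. Write $\HH(\nu|\mu)=\sum_aH_a$, where $H_a$ is the $\nu$-mean of the conditional relative entropy of step $a$. Let $\nu^a$ follow $\nu$ up to step $a$ and the kernels of $\mu$ afterwards. Thus $\nu^0=\mu$ and $\nu^J=\nu$.

We couple $Y^a\sim\nu^a$ and $Y^{a-1}\sim\nu^{a-1}$ as follows. Their first $a-1$ steps agree, their $a$th steps are coupled optimally, and their futures are coupled by \eqref{kuw}. By (C1) and \cite{T}, every kernel of $\mu$ satisfies $T_2(C_0^2)$. Hence
\[
\E\sum_{k\ge a}|Y_k^a-Y_k^{a-1}|^2/\omega_{k-a}\le2C_0^2H_a .
\]
Glue these couplings together. By Cauchy--Schwarz,
\[
\E\sum_k|Y_k^J-Y_k^0|^2\le\Omega\,\E\sum_k\sum_{a\le k}\frac{|Y_k^a-Y_k^{a-1}|^2}{\omega_{k-a}}\le2C_0^2\Omega\,\HH(\nu|\mu).
\]

({\bf5}) \emph{Return to the SDE.} By the bound on $z_l$ in step (1) and Young's inequality, $x\mapsto X^x$ is $C$-Lipschitz from $(\R^d)^J$ to $(\mathcal X,\dd_{\infty,1})$. So the law of $X^x$ under $\mu$ satisfies $T_2(C)$, with $C$ independent of $\delta$, $N$ and $\xi$.

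By construction, uniformly on $[0,J\ell]$,
\[
\int_0^tx\,\dd u=\int_0^tg\,\dd u+\int_0^t\beta(u,X^x_u)\,\dd u+O(J\delta).
\]
Thus $X^x$ solves the integral form of \eqref{sde2} with $W$ replaced by a continuous path that converges uniformly to $W$ as $\delta\to0$. The map $G$ is a contraction and the drift is Lipschitz on bounded sets. Gronwall's inequality therefore gives $X^x\to X$ uniformly on $[0,N]$, almost surely. Since $T_2(C)$ is preserved under weak convergence \cite[Lemma 2.2]{DGW}, the theorem follows.
\end{proof}

\begin{rem}
Let $\Phi$ be $1$-Lipschitz on $\mathcal C([0,1];\R^n)$, and put $S_N:=N^{-1}\sum_{k=0}^{N-1}\Phi(X(k+\cdot))$. In the setting of Theorem \ref{th1} or Theorem \ref{th2}, the usual consequence of a TCI (see \cite{DGW}) reads
\[
\PP(S_N-\E S_N\ge r)\le e^{-Nr^2/(2C)},\qquad r>0,
\]
with one constant $C$ for all $N$ and all histories.
\end{rem}

\section{Sharpness of the Memory Condition}

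\begin{thm}\label{th3}
There is a time-dependent feedback $\beta$ with values in $[0,1]$ and the following properties. It satisfies {\rm(A2)} with a finite measure $\Lambda$ such that $\Lambda((-\infty,-r])=O(r^{-\alpha})$ for every $\alpha<1/2$. If the law on $[0,N]$ of the scalar equation
\[
\dd X(t)=\{-X(t)+\beta(t,X_t)\}\dd t+\dd W(t),\qquad X_0=0,
\]
satisfies $T_1(C_N)$ for $\dd_{L^2}$, then $C_N\ge N^{1-o(1)}$ as $N\to\infty$. In particular, the same lower bound holds for the $T_2$ constant under $\dd_{\infty,1}$.
\end{thm}

\begin{proof}
({\bf1}) We build amplifiers of increasing sensitivity. A \emph{device of level $0$} with input $h\in[0,1]$ is an interval $[k,k+1)$ on which $\beta=h$. Its output is
\[
o_k:=2\int_0^{1/2}\tanh\big(X(k+t+\tfrac12)-e^{-1/2}X(k+t)\big)\dd t\in[-1,1].
\]
This is a function of $h$ and of the increments of $W$ on $[k,k+1]$ only, and it is strictly increasing in $h$. For two arbitrary paths,
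\begin{equation}\label{out}
|o_k(X)-o_k(X')|\le4\int_k^{k+1}(1\wedge|X-X'|)\,\dd t .
\end{equation}

A \emph{device of level $j+1$} with input $h$ consists of $2K_j$ consecutive devices of level $j$. The first $K_j$ receive the input $h$. The last $K_j$ receive the input $\varphi_j(\bar o)$, where $\bar o$ is the average output of the first $K_j$. The output of the device is the average output of the last $K_j$. The integers $K_j$ and the maps $\varphi_j:\R\to[0,1]$ are chosen below.

Put $O_j:=\prod_{i<j}K_i$. A device of level $j$ has length $T_j:=2^jO_j$. Its input acts directly on $O_j$ unit intervals, and its output is the average of $O_j$ of the variables $o_k$. Let $\Phi_j(h)$ be its mean output, and set
\[
p:=\tfrac12(\Phi_0(1)-\Phi_0(0))>0,\qquad\delta_j:=2^{-j(j+1)/2}.
\]
We construct intervals $[h_j,h_j+\delta_j]\subset[0,1]$ such that
\begin{equation}\label{gap}
\Phi_j(h_j+\delta_j)-\Phi_j(h_j)\ge p(1+2^{-j}).
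\end{equation}

Take $h_0=0$. Given \eqref{gap}, divide $[h_j,h_j+\delta_j]$ into $2^{j+1}$ equal parts. Between the endpoints of one part, denoted $[h_{j+1},h_{j+1}+\delta_{j+1}]$, the function $\Phi_j$ increases by at least $3\eta_j$, where $\eta_j:=p2^{-j-1}/3$. Put $a_j:=\Phi_j(h_{j+1})$. Let $\varphi_j$ equal $h_j$ on $(-\infty,a_j+\eta_j]$, equal $h_j+\delta_j$ on $[a_j+2\eta_j,\infty)$, and be affine in between.

For a fixed input, the first $K_j$ outputs are independent and identically distributed. By Hoeffding's inequality, the inputs $h_{j+1}$ and $h_{j+1}+\delta_{j+1}$ give $\varphi_j(\bar o)=h_j$ and $\varphi_j(\bar o)=h_j+\delta_j$ respectively, each with probability at least $1-e^{-K_j\eta_j^2/2}$. Since $\Phi_{j+1}(h)=\E\Phi_j(\varphi_j(\bar o))$, \eqref{gap} passes to level $j+1$ provided that
\[
4e^{-K_j\eta_j^2/2}\le p2^{-j-1}.
\]
This holds for $K_j=C(j+1)4^j$ with a large integer $C$. Then $\log_2T_j=j^2+O(j\ln j)$.

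({\bf2}) Define $\beta$ by placing one device of each level $j=1,2,\dots$ consecutively on $[0,\infty)$, the $j$th with input $h_j$. On each unit interval, $\beta$ is either a constant or equals $\varphi_j(\bar o)$ for a single $j$. In the second case, $\bar o$ is an average of $O_{j+1}$ variables $o_k$ from the last $T_{j+1}$ units of time. By \eqref{out}, (A2) holds with
\[
\Lambda(\dd\theta):=\sum_{j\ge0}\frac{4\delta_j}{\eta_jO_{j+1}}\,\mathbf 1_{[-T_{j+1},0]}(\theta)\,\dd\theta .
\]
The $j$th term has mass $2^{-j^2/2+O(j)}$. For $T_j\le r<T_{j+1}$ we therefore get
\[
\Lambda((-\infty,-r])\le2^{-j^2/2+O(j)}=r^{-1/2+o(1)}.
\]

({\bf3}) Let $N_j:=T_1+\dots+T_j$, and let $\PP_0$ be the law of $X$ on $[0,N_j]$. Let $\Q$ be the law obtained by raising the input of the last device to $h_j+\delta_j$. The two drift functionals differ by $\delta_j$ on $O_j$ unit intervals and agree elsewhere. By Girsanov's theorem,
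\[
\HH(\Q|\PP_0)=\delta_j^2O_j/2 .
\]
By \eqref{out}, the output of the last device is $4O_j^{-1/2}$-Lipschitz for $\dd_{L^2}$. So \eqref{gap} gives $W_{1,\dd_{L^2}}(\Q,\PP_0)\ge pO_j^{1/2}/4$, and
\[
C_{N_j}\ge\frac{p^2}{16\delta_j^2}=N_j^{1-o(1)}.
\]
The best constant is nondecreasing in $N$, because restriction of paths is $1$-Lipschitz. Since $N_{j+1}=N_j^{1+o(1)}$, the bound extends to all $N$.
\end{proof}

\begin{rem}
Theorems \ref{th2} and \ref{th3} leave open the endpoint $\alpha=1/2$. We have not treated a nondissipative feedback together with multiplicative noise, and we do not know whether the feedback in Theorem \ref{th3} can be made autonomous.
\end{rem}

\end{document}
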